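# Exact Packing LPs and Sparse Linear Equations Need Superlinear Time on the Real RAM, Assuming Cliques are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three problems on matrices with $N$ non-zeros: solving linear equations to constant accuracy with no bound on the condition number, deciding exactly whether a packing LP attains a given value, and testing singularity. We work in the Real RAM model, with running times that depend on $N$ alone.

Our main result derives superlinear lower bounds for these problems from a qualitative assumption about cliques. Suppose one of them can be solved in time $O(N^{1+\delta})$ for every $\delta>0$. Then $k$-clique can be decided in expected Real RAM time $O_k(n^C)$ with $C$ independent of $k$, that is, FPT = W[1] in this model. In addition, every $k$-clique polynomial has border circuits of size $n^{2+o(1)}$. Time $N\log^{O(1)}N$ would give a Real RAM algorithm and border circuits of cost $2^{O(\sqrt n\log^2 n)}$ for the $n\times n$ permanent. For algorithms that compute sparse determinants, we obtain the collapse of W[1] for ordinary Boolean circuits.

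The proof applies the solver repeatedly to matrices built from its own computation. It does not cover running times that may grow with the logarithm of the condition number or of the inverse accuracy. For dense systems we show that such running times behave very differently: the Real RAM solves polynomially conditioned $n\times n$ systems to inverse polynomial accuracy in time $\widetilde O(n^2)$.

## 1 Introduction

A packing linear program has the form
$$\mathrm{OPT}=\max\{c^\top z: Az\le b,\ z\ge 0\},$$
where $A,b,c$ are non-negative. If $A$ has $N$ non-zeros, a $(1-\epsilon)$-approximate solution can be found in time $\widetilde O(N/\epsilon)$ [AZO15]. Kyng, Wang and Zhang [KWZ20] showed that a much better dependence on $\epsilon$ would give faster solvers for general linear equations. Their lower bound, like those of [KZ17, BV21], rests on the assumption that a problem of linear algebra is hard.

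Is there any reason, from outside linear algebra, to believe such an assumption? For an $n\times n$ system, Conjugate Gradient uses $O(nN)$ arithmetic operations [HS52], and no almost linear time algorithm is known. But there is an obstacle to proving hardness by reduction. A solution, a kernel vector or a primal-dual pair can be checked in linear time. Hence a fine-grained oracle reduction from satisfiability or clique would also give fast co-nondeterministic algorithms for those problems [CGI+16, BV21].

We get around this obstacle for the following problems in the Real RAM model.

- **LE.** For a fixed $\epsilon<1$: given an invertible $A$ and a vector $b$, find $z$ with $\|Az-b\|_2\le\epsilon\|b\|_2$.
- **PLP.** Given a packing LP and a number $\beta$, decide whether $\mathrm{OPT}\ge\beta$.
- **SING.** Decide whether a square matrix is singular.

LE is the square case of the linear equation approximation problem of [KWZ20], without the condition number bound. For weighted incidence matrices of graphs, that approximation problem can be solved in nearly linear time whatever the weights are [KS16]. PLP is the limit of the accuracy question for packing LPs as the error tends to zero.

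**Our results.** A *solver* is a Real RAM algorithm for any one of these three problems. It may be randomized with bounded error, and its running time must be bounded by a function of $N$. Let
$$\mathrm{CL}_{k,n}(X)=\sum_{i_1,\dots,i_k\in[n]}\ \prod_{1\le a<b\le k}X_{i_ai_b}.$$
On an adjacency matrix, this polynomial equals $k!$ times the number of $k$-cliques. The *border size* $\underline L(f)$ of a polynomial $f$ is the least $s$ such that $f$ is a coefficient-wise limit of polynomials computed by real arithmetic circuits of size $s$.

**Theorem 1.1.** *Suppose that for every $\delta>0$ there is a solver with running time $O(N^{1+\delta})$. Then:*

1. *There is an absolute constant $C$ such that, for every $k$, the $k$-clique problem on $n$ vertices has a zero-error Real RAM algorithm with expected time $O_k(n^C)$.*
2. *For every $k$ and $\eta>0$, we have $\underline L(\mathrm{CL}_{k,n})=O_{k,\eta}(n^{2+\eta})$.*

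So if either conclusion fails, all three problems need time $N^{1+\Omega(1)}$. Fine-grained lower bounds usually assume a specific optimal exponent for some other problem. Here it is enough that the exponent of $k$-clique is unbounded.

A nearly linear time solver would have stronger consequences.

**Theorem 1.2.** *Suppose there is a solver with running time $N\log^{O(1)}N$. Then the $n\times n$ permanent has border size $2^{O(\sqrt n\log^2n)}$. On matrices with entries in $\{-1,0,1\}$, it can be computed in expected Real RAM time $2^{O(\sqrt n\log^2 n)}$.*

By the linear-size reduction of [DHM+14], the same time bound would hold for counting the satisfying assignments of a 3-CNF with $n$ clauses.

Direct methods such as Gaussian elimination and nested dissection also produce the determinant. For such methods, the consequence needs neither real numbers nor limits.

**Theorem 1.3.** *Suppose that for every $\delta>0$, determinants of matrices with $N$ non-zeros can be computed exactly in Real RAM time $O(N^{1+\delta})$. Then $k$-clique has Boolean circuits of size $O_k(n^C)$ for an absolute constant $C$.*

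These theorems do not establish the Sparse Linear Equation Time Hypothesis of [KWZ20], which concerns polynomially conditioned matrices and inverse polynomial error. Our hard instances are easy for an algorithm whose time may grow with $\log(\kappa/\epsilon)$, where $\kappa$ is the condition number. Our last result shows how much that allowance is worth for dense matrices.

**Theorem 1.4.** *Given a real $n\times n$ matrix $A$, a bound $K\ge\kappa(A)$, a vector $b$ and $\epsilon\in(0,1/2)$, a Real RAM can find $z$ with $\|Az-b\|_2\le\epsilon\|b\|_2$ in time $O(n^2\log^2(nK/\epsilon))$.*

Thus the dense hypothesis $\mathrm{LTH}^\gamma_k$ of [KWZ20], read literally in the Real RAM model, is false for every $k$ and every $\gamma\ge2$. The algorithm uses very long numbers, so the fixed point version of that hypothesis is unaffected.

**Our reduction.** Suppose a circuit of size $s$ computes a bilinear form $u^\top\Lambda(x)v$, where $\Lambda(x)$ is an $r\times r$ matrix of low-degree polynomials. The obvious way to compute all entries of $\Lambda(x)$ costs about $rs$. We show that a solver with running time $T$ reduces this to about $T(s)$ when $r^4\le s$. There are three steps.

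1. We write the circuit as a sparse matrix whose determinant is $\det(W-\Lambda(x))$, where $W$ is a matrix of new variables.
2. We run the solver infinitesimally close to a singular instance. Its computation yields a small circuit for some non-zero multiple $Q(W,x)$ of this determinant.
3. We know nothing about the other factors of $Q$. Nevertheless, near $W=\Lambda(x)$ the Hessian of $\log Q$ is invertible. So $\nabla_W\log Q$ can serve as a residual for iterative refinement, and this recovers all entries of $\Lambda(x)$ together.

Taking the trace of $\Lambda(x)$, we have summed over $r$ values of an index almost for free. The result is again a small circuit for a low-degree polynomial, so we can repeat. After $O(k^2)$ repetitions we have summed over all $k$-tuples of vertices.

**Discussion of our reduction.** The solver is not used as an oracle. The matrix given to it in each round encodes the operations that it performed in the previous round. Certificates for its answers do not provide this information, which is why the obstacle above does not apply.

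### 1.1 Previous Works

Kyng and Zhang [KZ17] reduce general linear equations to several structured families. Bafna and Vyas [BV21] reduce rank computation to approximate solving. Their lower bound for sparse systems is quadratic, but it assumes that sparse rank needs quadratic time. Theorem 1.1 gives a much smaller exponent from an assumption that does not mention linear algebra. Unconditional lower bounds are known for oracle access to the matrix, both for linear equations [DEM26] and for packing LPs [DK26]. On the algorithmic side, Kelner [Kel26] recently solved sparse systems in $\widetilde O(nN\log(\kappa/\epsilon))$ bit operations.

The closest technical work is that of Andrews and Forbes [AF22] and Andrews [And22]. They degenerate any multiple of the generic determinant to a product of principal minors, and Andrews deduces that such multiples are as hard as matrix multiplication in border multiplicative complexity. Our Lemma 4.3 uses the same degeneration. We use it only to prove that a Hessian is invertible. The dense change of coordinates never enters our circuits, so they stay small enough to be given to the solver again.

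Bürgisser [Bür04] used Newton iteration and limits to compute a polynomial from any multiple of the equation of its graph. Section 4.4 is a version of this for $r^2$ polynomials at once. Following a generic path of a computation tree is a standard method; see [BKL91]. Applying an algorithm repeatedly to its own circuit appears in the work of Paturi and Pudlák on circuit satisfiability [PP10].

We do not assume the Exponential Time Hypothesis. A recent preprint [Ring26] gives circuits of size $2^{O(n/\sqrt{\log n})}$ for counting the solutions of sparse CNF formulas. It records circuits of size $2^{o(n)}$ for the permanent as an open problem.

Theorem 1.4 rests on the old device of packing a vector into one long number, which is known to speed up integer matrix multiplication at unit cost [LZ08].

### 1.2 Organization of the Remaining Paper

Section 2 fixes the model and recalls facts about circuits. Section 3 states the hardness assumptions and the reduction, and derives Theorems 1.1–1.3. Section 4 proves the reduction. Appendix A removes infinitesimals, and Appendix B proves Theorem 1.4.

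## 2 Preliminaries

### 2.1 The Model

A Real RAM program has rational constants and performs $+,-,\times,\div$ and sign tests on real numbers at unit cost. It has no floor function and no roots. Addresses are kept in separate integer registers whose length is logarithmic in the running time.

A sparse matrix is a list of $N$ positions and values that meets every row and column. Listed values may be zero. A *solver with time $T$* may flip coins, stops within $T(N)$ steps, and is correct with probability at least $2/3$ on every valid instance. We assume that $T$ is non-decreasing and $T(N)\ge N$. In LE we may take $\epsilon$ to be rational.

Once the listed positions are fixed, the correctness of a solver is a first-order sentence about the real numbers. By Tarski's transfer principle it holds in every real closed field. So we may run the solver on inputs from any ordered field.

### 2.2 Infinitesimals

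To *adjoin an infinitesimal* $\theta$ to an ordered field $\mathbb K$ is to order $\mathbb K(\theta)$ so that $\theta$ is positive and smaller than every positive element of $\mathbb K$. A *tower* is a field obtained from $\mathbb Q$ by finitely many such steps.

An element of a tower is *infinitesimal* if its absolute value is less than every positive rational. For polynomials or matrices, $f\approx g$ means that all coefficients of $f-g$ are infinitesimal. The following standard lemma is proved in Appendix A.

**Lemma 2.1.** *Consider a computation of at most $S$ steps over a tower, starting from at most $S$ adjoined infinitesimals and from rationals with at most $S$ bits. A Real RAM can simulate it in $O(S^2)$ steps, with the same outcomes of all sign tests.*

*Also, if $f$ has rational coefficients and a circuit of size $s$ over a tower computes some $\tilde f\approx f$, then $\underline L(f)\le s$.*

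### 2.3 Circuits

A *circuit* has variables and field constants as inputs, and gates $+,-,\times$ of fan-in two. Its size counts all nodes. A *straight-line program* may also divide. Both constructions below take polynomially many field operations.

**Fact 2.2** ([BS83]). *If a polynomial has a circuit of size $s$, then its gradient has a circuit of size $O(s)$. The same holds for rational functions and straight-line programs.*

**Fact 2.3** ([Str73]). *Suppose no divisor in a straight-line program of size $s$ vanishes at a point $p$. Then the degree-$d$ Taylor polynomials of its outputs at $p$ have a circuit of size $O(d^2s)$.*

## 3 Clique Hardness Assumptions and Consequences

Either of the following assumptions is enough for our lower bound.

**Hypothesis 3.1** (Real RAM cliques). *For every $C$ there is a $k$ such that no zero-error Real RAM algorithm decides $k$-clique in expected time $O(n^C)$.*

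**Hypothesis 3.2** (Algebraic cliques). *For some $k$ and some $\eta>0$, $\underline L(\mathrm{CL}_{k,n})$ is not $O(n^{2+\eta})$.*

The first is FPT $\ne$ W[1] for the Real RAM. It is formally stronger than the Boolean conjecture. On Boolean inputs the Real RAM has the power of an oracle for PosSLP [ABKM09], and there is conditional evidence that PosSLP is hard [BJ24].

The second involves no sign tests. It asks only that some clique polynomial, which has $n^2$ variables, have superlinear border size. The border version of the conjecture VFPT $\neq$ VW[1] of Bläser and Engels [BE19] asserts much more.

We now state the reduction. Let $f(u_1,v_1,\dots,u_t,v_t,x)$ be a polynomial that is a linear form in each of the $2t$ vectors $u_j,v_j$, all of length $r\ge2$. Its *contraction* is
$$\operatorname{Ctr}f(x)=\sum_{i_1,\dots,i_t\in[r]}f(e_{i_1},e_{i_1},\dots,e_{i_t},e_{i_t},x),$$
where the $e_i$ are the standard basis vectors. Suppose $f$ has degree at most $d$ and a circuit of size at most $s_0$ with constants $0,\pm1$, where $s_0\ge r^4$. For a sufficiently large absolute constant $c$, define
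$$s_j=c\,d^4\,T(c\,s_{j-1}).\tag{3.1}$$

**Theorem 3.3** (Reduction for solvers). *Suppose there is a solver with time $T$. Given the circuit for $f$, we can construct a circuit of size at most $s_t$ over a tower that computes a polynomial $g\approx\operatorname{Ctr}f$. The construction never errs, and takes $s_t^{O(1)}$ expected steps over the tower. The exponent is absolute.*

**Theorem 3.4** (Reduction for determinants). *Suppose sparse determinants can be computed in time $T$. Then $\operatorname{Ctr}f$ has a circuit of size at most $s_t$ over $\mathbb Q$. Its constants can be computed from $1$ by $s_t^{O(1)}$ arithmetic operations, again with an absolute exponent.*

To apply Lemma 2.1 to a randomized construction, we cut it off after twice the bound on its expected time and restart when needed.

*Proof of Theorem 1.1.* For each ordered pair $a\ne b$ in $[k]$, take vectors $u_{ab},v_{ab}$ of length $n$. Put
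$$f=\prod_{a\in[k]}\Big(\sum_{i\in[n]}\ \prod_{b\ne a}(u_{ab})_i\Big)\cdot\prod_{a<b}v_{ab}^\top Xv_{ba}.$$
In the contraction, the $a$-th factor forces all pairs $(u_{ab},v_{ab})$ with first index $a$ to take the same index $i_a$. Therefore $\operatorname{Ctr}f=\mathrm{CL}_{k,n}$.

Now replace each vector by the first $n$ coordinates of the Kronecker product of two vectors of length $r=\lceil\sqrt n\rceil$. This does not change the contraction. It gives $t\le2k^2$, $d=O(k^2)$ and $s_0=O(k^2n^2)$. If $T(N)=O(N^{1+\delta})$, then (3.1) yields
$$s_t=O_k\big(n^{2(1+\delta)^{2k^2}}\big).\tag{3.2}$$
Taking $\delta=\ln(1+\eta/2)/(2k^2)$ gives $s_t=O_k(n^{2+\eta})$. Part 2 follows from Theorem 3.3 and Lemma 2.1.

For part 1, take $\eta=2$, so that $s_t=O_k(n^4)$. Construct the circuit, evaluate it on the adjacency matrix, and compare the result with $1/2$. The result is infinitesimally close to $k!$ times the number of cliques. By Lemma 2.1, the expected Real RAM time is a fixed power of $s_t$. ∎

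**Corollary 3.5.** *Under Hypothesis 3.1 or Hypothesis 3.2, there is a $\delta>0$ such that none of LE, PLP and SING can be solved in Real RAM time $O(N^{1+\delta})$.*

*Proof of Theorem 1.2.* Let $b=\lceil\sqrt n\log n\rceil$. By adding an identity block to $X$, we may assume that $b$ divides $n$. Take Batcher's sorting network [Bat68] on $n/b$ wires. It has $O(\sqrt n\log n)$ comparators.

Let each wire carry a sorted block of $b$ numbers. A comparator merges its two blocks $\alpha,\alpha'$ and outputs the lower half $\mathrm{lo}(\alpha,\alpha')$ and the upper half $\mathrm{hi}(\alpha,\alpha')$. The network then sorts all $n$ numbers [BS78].

For each wire segment $w$, take vectors $u_w,v_w$ indexed by $[n]^b$. Let $f$ be the product of the following factors.

- For the $i$-th input segment $w$:
$$\sum_{\alpha\in[n]^b}(u_w)_{\mathrm{sort}(\alpha)}\prod_{j=1}^bX_{(i-1)b+j,\,\alpha_j}.$$
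- For a comparator with inputs $w_1,w_2$ and outputs $w_3,w_4$:
$$\sum_{\alpha,\alpha'}(v_{w_1})_\alpha\,(v_{w_2})_{\alpha'}\,(u_{w_3})_{\mathrm{lo}(\alpha,\alpha')}\,(u_{w_4})_{\mathrm{hi}(\alpha,\alpha')}.$$
- For the $i$-th output segment $w$: the coordinate of $v_w$ indexed by $((i-1)b+1,\dots,ib)$.

The contraction is the sum of $\prod_jX_{j,\pi(j)}$ over those maps $\pi:[n]\to[n]$ whose sorted list of values is $(1,\dots,n)$. This is the permanent.

Here $t=O(\sqrt n\log n)$, $d=n^{O(1)}$ and $s_0=n^{O(b)}$. If $T(N)=N\log^{O(1)}N$, then by induction each step of (3.1) multiplies the size by $n^{O(1)}$. Hence $s_t=n^{O(b+t)}=2^{O(\sqrt n\log^2n)}$. Apply Theorem 3.3 and Lemma 2.1. On a matrix with entries in $\{-1,0,1\}$, we find the permanent by binary search among the half-integers between $-n!-1$ and $n!+1$. ∎

*Proof of Theorem 1.3.* Use Theorem 3.4 and (3.2) with $\eta=2$. We get a rational circuit of size $O_k(n^4)$ for $\mathrm{CL}_{k,n}$, whose constants are computed in $S=O_k(n^{O(1)})$ operations.

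The product of their denominators is at most $2^{2^{O(S)}}$, so it has $2^{O(S)}$ prime factors. Some prime $p>n^k$ with $O(S+k\log n)$ bits therefore divides none of the denominators. Evaluating the circuit modulo $p$ counts cliques, and this can be done by a Boolean circuit of size $S^{O(1)}$. ∎

## 4 Reduction

Theorem 3.3 follows by repeated use of the next lemma. In this section $c$ denotes a sufficiently large absolute constant.

**Lemma 4.1.** *Suppose there is a solver with time $T$. Let a circuit of size $s\ge r^4$ over a tower $\mathbb K$ compute $f(u,v,x)$, where $u$ and $v$ have length $r\geq2$. Define*
$$\Lambda(x)_{ij}=\frac{\partial^2f}{\partial u_i\,\partial v_j}(0,0,x),$$
*and suppose these polynomials have degree at most $d$, where $d\ge1$.*

*Then we can construct a circuit of size $O(d^4T(cs))$, over a tower extending $\mathbb K$, that computes a matrix $\tilde\Lambda\approx\Lambda$ of degree at most $d$. The construction never errs and takes $(d\,T(cs))^{O(1)}$ expected steps.*

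### 4.1 The Sparse Matrix

By Fact 2.2, the vector $\nabla_uf(0,v,x)$ has a circuit of size $q=O(s)$. For each node $h$ of this circuit, let $h^\circ$ be its value at $v=0$ and let $w_h$ be its part linear in $v$. Then

- $w_h=v_j$ if $h$ is the input $v_j$, and $w_h=0$ for all other inputs;
- $w_h=w_{h_1}\pm w_{h_2}$ if $h=h_1\pm h_2$;
- $w_h=h_2^\circ w_{h_1}+h_1^\circ w_{h_2}$ if $h=h_1h_2$.

In topological order, these equations read $w=B(x)w+Pv$, and the outputs are $Ew=\Lambda(x)v$. The matrix $B(x)$ is strictly lower triangular. The matrices $B,P,E$ have $O(s)$ non-zero entries, which are computed by a circuit of size $O(s)$. We have
$$\Lambda=E(I-B)^{-1}P.$$

**Normalization.** Adjoin an infinitesimal $\sigma$ and put $D=\operatorname{diag}(\sigma,\sigma^2,\dots,\sigma^q)$. Replace $B,P,E$ by $DBD^{-1}$, $DP$ and $\sigma^{q+1}ED^{-1}$. This multiplies $\Lambda$ by $\sigma^{q+1}$, which we undo at the end. All coefficients of $B,P,E$ are now infinitesimal. We rename the enlarged field $\mathbb K$.

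Let $W$ be an $r\times r$ matrix of new variables, let $n=q+r$, and define the $n\times n$ matrix
$$A(W,x)=\begin{pmatrix}I-B(x)&-P\\-E&W\end{pmatrix}.$$
It has $N=O(s)$ listed entries, including the whole diagonal. Taking a Schur complement gives
$$\det A(W,x)=\det(W-\Lambda(x)).\tag{4.1}$$

### 4.2 From a Solver to a Multiple of the Determinant

**Lemma 4.2.** *We can construct a circuit of size $O(T(cs))$ over $\mathbb K$ for a non-zero polynomial $Q(W,x)$ that is divisible by $\det(W-\Lambda(x))$.*

*Proof.* **Two nearby inputs.** Adjoin infinitesimals $a_i$, one for each coordinate of $x$. Then adjoin infinitesimals $t_{ij}$ for $(i,j)\in[r]^2\setminus\{(r,r)\}$. Finally adjoin $\rho$. Put
$$Y'=I+(t_{ij})_{i,j<r},\qquad y=(t_{ir})_{i<r},\qquad y'=(t_{rj})_{j<r},$$
and
$$Y_\rho=\begin{pmatrix}Y'&y\\ y'^\top&\ y'^\top Y'^{-1}y+\rho\end{pmatrix}.$$
Let $p_\rho$ be the point $(W,x)=(\Lambda(a)+Y_\rho,\,a)$. Let $p_0$ be the same point with $\rho$ replaced by $0$. These points have three properties.

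(a) The coordinates of $p_\rho$ are algebraically independent over $\mathbb K$, and so are those of $(Y_\rho,a)$. Indeed, either list generates $\mathbb K(a,t,\rho)$, and its length is the transcendence degree of this field.

(b) Every polynomial over $\mathbb K$ that vanishes at $p_0$ is divisible by $\det(W-\Lambda(x))$. To see this, change variables to $Y=W-\Lambda(x)$ and $x$. At $p_0$, the coordinates other than $Y_{rr}$ are algebraically independent. The coordinate $Y_{rr}$ is the root of $\det Y$, which is irreducible and has degree one in $Y_{rr}$. Gauss's lemma gives the claim.

(c) At both points, $A\approx I-e_ne_n^\top$. The leading principal minor of order $n-1$ is $\det Y'\ne0$. Moreover $\det A(p_\rho)=\rho\det Y'$ and $\det A(p_0)=0$.

**The polynomial $Q$.** Consider a procedure that takes $(W,x)$, computes $A(W,x)$, forms an instance as described below, and runs the solver. Fix its coins, and run it on $p_\rho$. This takes $O(T(cs))$ steps.

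Each computed value $g$ is a rational function of $(W,x)$ over $\mathbb K$. By (a), the value is zero exactly when the function is zero. Using the usual rules for fractions, compute a numerator and a non-zero denominator for each $g$, with $O(1)$ gates per step. Let $Q$ be the product of all denominators and all non-zero numerators. Then $Q\ne0$, and $Q$ has a circuit of the required size.

By (b), it remains to show that $Q(p_0)=0$. Suppose not. Then every non-zero $g$ is defined and non-zero at $p_0$. Since $\rho$ was adjoined last, $g(p_\rho)$ and $g(p_0)$ have the same sign. So the run on $p_0$ follows the same path as the run on $p_\rho$, and computes the values $g(p_0)$. We show that this is impossible if the solver answers correctly.

**SING.** The instance is $A$. By (c), the correct answers at $p_0$ and $p_\rho$ differ, so the paths differ.

**LE.** The instance is $(A,e_n)$, which is valid at $p_\rho$. The output $z$ satisfies $\|Az-e_n\|_2^2\le\epsilon^2$ at $p_\rho$. It is defined at $p_0$, so the same inequality holds there.

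Choose a left kernel vector $\ell$ of $A(p_0)$ with $\max_i|\ell_i|=1$. By (c), $\ell\approx\pm e_n$. At $p_0$ we get
$$\ell_n^2=\big(\ell^\top(Az-e_n)\big)^2\le\epsilon^2\|\ell\|_2^2.$$
The left side is $\approx1$ and the right side is $\approx\epsilon^2$. This contradicts $\epsilon<1$.

**PLP.** Put $A'=A+e_ne_n^\top\approx I$. By (c), $(A'^{-1})_{nn}$ equals $1/(1+\rho)$ at $p_\rho$ and $1$ at $p_0$. Let $S$ be the $0/1$ matrix of listed positions, let $\mu=1/(100N)$, and put $m_0=(A'+2\mu S)\mathbf 1$. The packing LP has data
$$\hat A=\begin{pmatrix}A'+\mu S&\mu S\\ \mu S&A'+\mu S\end{pmatrix},\quad \hat b=\begin{pmatrix}m_0+e_n/2\\ m_0-e_n/2\end{pmatrix},\quad \hat c=\begin{pmatrix}\mathbf 1+e_n/2\\ \mathbf 1-e_n/2\end{pmatrix}.$$
These are non-negative and can be computed in $O(N)$ steps.

Let $h=A'^{-1}e_n/2\approx e_n/2$. The vector $z^*=(\mathbf 1+h,\mathbf 1-h)$ is positive and satisfies $\hat Az^*=\hat b$. Every absolute row and column sum of $\hat A-I$ is less than $0.03$. So $\hat A$ is invertible, and $y^*=\hat A^{-\top}\hat c$ satisfies
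$$\|y^*-\hat c\|_\infty\le\frac{0.03}{0.97}\cdot\frac32<\frac12 .$$
Hence $y^*$ is positive, and it is a dual solution with the same value as $z^*$. It follows that
$$\mathrm{OPT}=\hat c^\top z^*=2n+\tfrac12(A'^{-1})_{nn}.$$
With threshold $\beta=2n+\frac12$, the answer is yes at $p_0$ and no at $p_\rho$. Again the paths differ.

**Randomness.** Each case uses the solver's correctness on at most two inputs. So $Q(p_0)=0$ holds with probability at least $1/3$. We test this condition by evaluating the circuit, and retry if it fails or if the run was invalid. ∎

### 4.3 Multiples of the Determinant

For a non-zero polynomial $H$, write
$$\nabla^2\log H=\frac{H\,\nabla^2H-\nabla H\,\nabla H^\top}{H^2}.$$

**Lemma 4.3.** *Let $H$ be a non-zero homogeneous polynomial in the entries of an $r\times r$ matrix $Y$, over a field of characteristic zero. If $\det Y$ divides $H$, then the $r^2\times r^2$ matrix $\nabla^2\log H$ is invertible over the field of rational functions.*

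*Proof.* We may assume that the field is algebraically closed. In the projective space of forms of degree $\deg H$, consider the forms $G$ that are divisible by $\det Y$ and satisfy
$$\det\big(G\,\nabla^2G-\nabla G\,\nabla G^\top\big)=0$$
identically. This set is closed. It is invariant under the substitutions $Y\mapsto LYU$, where $L$ and $U$ are invertible lower and upper triangular matrices.

Suppose the set is non-empty. Borel's fixed point theorem [Bor91, Theorem 10.4] says that a connected solvable group acting on a non-empty projective variety has a fixed point. So the set contains a form with $G(LYU)=\chi(L,U)\,G(Y)$ for a character $\chi$. Such a character is a Laurent monomial in the diagonal entries of $L$ and $U$.

Let $\Delta_j$ be the $j$-th leading principal minor of $Y$. A generic $Y$ factors as $LU$ with $L_{jj}=1$ and $U_{jj}=\Delta_j/\Delta_{j-1}$. Therefore, up to a non-zero scalar,
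$$G=\prod_{j=1}^r\Delta_j^{\,m_j}$$
for some integers $m_j$. The minors are distinct irreducible polynomials. Since $G$ is a polynomial, all $m_j\ge0$. Since $\det Y$ divides $G$, we have $m_r\ge1$.

The quadratic term of $\log\det(I+Z)$ is $-\frac12\operatorname{tr}Z^2$. So the quadratic term of $\log G(I+Z)$ is
$$-\frac12\sum_{i,j}\Big(\sum_{l\ge\max(i,j)}m_l\Big)Z_{ij}Z_{ji}.$$
Every coefficient in parentheses is a positive integer, so this quadratic form is non-degenerate. This contradicts the choice of $G$. ∎

### 4.4 Iterative Refinement

*Proof of Lemma 4.1.* Take $Q$ from Lemma 4.2 and let
$$\Phi(W,x)=\frac{\nabla_WQ(W,x)}{Q(W,x)}.$$
By Fact 2.2, $\Phi$ has a straight-line program of size $O(T(cs))$ that divides only by $Q$.

**The local form of $\Phi$.** Expand
$$Q(\Lambda(x)+Y,x)=\sum_{j\ge m}H_j(Y,x),$$
where $H_j$ is homogeneous of degree $j$ in $Y$ and $H_m\ne0$. The left side is divisible by $\det Y$, so $H_m$ is too. For a scalar $\tau$, put
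$$\hat Q(Y,x,\tau)=\sum_{j\ge m}\tau^{j-m}H_j(Y,x),\qquad \Psi=\frac{\nabla_Y\hat Q}{\hat Q}.$$
Then
$$Q(\Lambda(x)+\tau Y,x)=\tau^m\hat Q(Y,x,\tau),\qquad \tau\,\Phi(\Lambda(x)+\tau Y,x)=\Psi(Y,x,\tau).\tag{4.2}$$

Let $\mathbb L=\mathbb K(a,t,\rho)$ and $Y_*=Y_\rho$. Apply Lemma 4.3 to $H_m$ over the field $\mathbb K(x)$, and use property (a). We find that $H_m(Y_*,a)\ne0$ and that
$$K=\nabla_Y^2\log H_m(Y_*,a)$$
is invertible over $\mathbb L$. Hence $\Psi$ has a power series expansion
$$\Psi(Y_*+Z,\,a+\xi,\,\tau)=\psi+KZ+\cdots,\tag{4.3}$$
where $Z$ is viewed as a vector of length $r^2$. Each omitted term is divisible by $\tau$, by a coordinate of $\xi$, or by a product of two coordinates of $Z$.

Adjoin one more infinitesimal $\theta$. We analyze the computation in the ring $\mathbb L[[x,\theta]][1/\theta]$, and write $O(\theta^j)$ for an element of $\theta^j\,\mathbb L[[x,\theta]]$. The construction does not know $m$, $\psi$ or $K$. It computes instead the constants
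$$\tilde\psi=\theta^2\,\Phi(\Lambda(a)+\theta^2Y_*,a),\qquad \tilde K=\theta^4\,\partial_W\Phi(\Lambda(a)+\theta^2Y_*,a).$$
By (4.2), $\tilde\psi=\psi+O(\theta^2)$ and $\tilde K=K+O(\theta^2)$. So $\tilde K$ is invertible and $\tilde K^{-1}=K^{-1}+O(\theta^2)$.

**Refinement near $a$.** Fix $l\in\{0,\dots,d\}$, and put $x'=a+l\theta^3(x-a)$. Start with $W_3=\Lambda(a)$. For $j\ge3$, put $\tau_j=\theta^{j-1}$ and
$$W_{j+1}=W_j-\tau_j\,\tilde K^{-1}\Big(\tau_j\,\Phi(W_j+\tau_jY_*,\,x')-\tilde\psi\Big).\tag{4.4}$$

We claim that $W_j=\Lambda(x')+O(\theta^j)$. This holds for $j=3$. Suppose that $W_j=\Lambda(x')+\theta^jZ_j$ with $Z_j=O(1)$. Then
$$W_j+\tau_jY_*=\Lambda(x')+\tau_j(Y_*+\theta Z_j).$$
We have $x'-a=O(\theta^3)$ and $\tau_j=O(\theta^2)$. So (4.2) and (4.3) give
$$\tau_j\,\Phi(W_j+\tau_jY_*,x')=\Psi(Y_*+\theta Z_j,\,x',\,\tau_j)=\psi+\theta KZ_j+O(\theta^2).$$
Substituting in (4.4) gives $W_{j+1}=W_j-\theta^jZ_j+O(\theta^{j+1})$, which proves the claim.

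By (4.2), the divisor in this step is $\tau_j^m\big(H_m(Y_*,a)+O(\theta)\big)$. It is a unit of our ring, and it does not vanish at $x=0$.

**Extrapolation.** For each $l$, run the iteration up to $j=3d+1$, and call the result $W^{(l)}$. The polynomial $\zeta\mapsto\Lambda(a+\zeta(x-a))$ has degree at most $d$, and $W^{(l)}$ approximates its value at $\zeta=l\theta^3$. The Lagrange coefficients for its value at $\zeta=1$ are
$$\lambda_l=\prod_{l'\ne l}\frac{1-l'\theta^3}{(l-l')\,\theta^3}=O(\theta^{-3d}).$$
Therefore
$$\sum_{l=0}^d\lambda_lW^{(l)}=\Lambda(x)+O(\theta).\tag{4.5}$$

**Size.** The left side of (4.5) uses $O(d^2)$ steps of the form (4.4). Each costs $O(T(cs))$ for $\Phi$ and $O(r^4)=O(s)$ for the multiplication by $\tilde K^{-1}$. No divisor vanishes at $x=0$.

By Fact 2.3, its degree-$d$ Taylor polynomial at $x=0$ has a circuit of size $O(d^4T(cs))$ over $\mathbb L(\theta)$. By (4.5), each coefficient of this polynomial differs from the corresponding coefficient of $\Lambda$ by $O(\theta)$. This remains true after we divide by $\sigma^{q+1}\in\mathbb L$ to undo the normalization. So the differences are infinitesimal.

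Every part of the construction takes polynomially many field operations. ∎

### 4.5 Proofs of the Reduction Theorems

*Proof of Theorem 3.3.* Let $f_j$ be the result of contracting the first $j$ pairs of $f$. Suppose we have a circuit of size at most $s_{j-1}$ for a polynomial $\tilde f_{j-1}\approx f_{j-1}$ of degree at most $d$. For $j=1$ this is the given circuit.

Apply Lemma 4.1 to $\tilde f_{j-1}$ with $(u,v)=(u_j,v_j)$, treating all remaining variables as part of $x$. The entries of $\Lambda$ are the coefficients of $(u_j)_i(v_j)_{i'}$ in $\tilde f_{j-1}$. Hence $\operatorname{tr}\Lambda\approx f_j$.

Put $\tilde f_j=\operatorname{tr}\tilde\Lambda$. Then $\tilde f_j\approx f_j$, it has degree at most $d$, and it has a circuit of size at most $s_j$. After $t$ rounds we obtain $g=\tilde f_t$. ∎

*Proof of Theorem 3.4.* We use the same induction, with an exact replacement for Lemma 4.1 over $\mathbb Q$. Build $A(W,x)$ as in Section 4.1, without the normalization. Run the determinant algorithm at a real point $(W,x)$ with algebraically independent coordinates, using coins for which it is correct.

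Its path is a straight-line program over $\mathbb Q$. By (4.1), the output agrees with $\det(W-\Lambda(x))$ at this point, and hence identically. By Fact 2.2 we can compute
$$\frac{\nabla_W\det(W-\Lambda(x))}{\det(W-\Lambda(x))}=(W-\Lambda(x))^{-\top}.$$
Invert this matrix by Gaussian elimination, transpose it, and subtract it from $W$. This gives a straight-line program for $\Lambda(x)$ of size $S=O(T(cs)+r^3)$.

The product of the numerators and denominators of its divisors is a non-zero polynomial of degree $2^{O(S)}$. So it is non-zero at some integer point with $O(S)$-bit coordinates. Fix $W$ to its value at that point, and apply Fact 2.3 there. Since $\Lambda$ has degree at most $d$, we get a circuit of size $O(d^2S)$ that computes $\Lambda$ exactly. Its constants are obtained from those of the previous circuit by polynomially many arithmetic operations. ∎

## A Removing Infinitesimals

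*Proof of Lemma 2.1.* Let $\epsilon_1,\dots,\epsilon_M$ be the infinitesimals, in the order in which they were adjoined. Write each computed value as a quotient of two polynomials in $\mathbb Z[\epsilon_1,\dots,\epsilon_M]$.

One step at most doubles the largest degree. If the absolute values of the coefficients sum to at most $H$ before the step, they sum to at most $2H^2$ after it. So all degrees are less than $D=2^{S+1}$, and all coefficient sums are at most $H=2^{2^{3S}}$.

In the tower, the sign of a polynomial is the sign of the coefficient of its lowest monomial. Here monomials are compared by the exponent of $\epsilon_M$ first, then by that of $\epsilon_{M-1}$, and so on. The substitution $\epsilon_i=t^{D^{i-1}}$ sends the monomials in question to distinct powers of $t$, in the same order. At $t=H^{-2}$, the lowest term outweighs all the others together. So every sign is preserved. These values of the $\epsilon_i$ are obtained by $O(S^2)$ squarings.

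For the second statement, make the same substitution with $D$ large enough for the constants of the circuit and the coefficients of $\tilde f-f$. Each of these coefficients becomes a rational function of $t$ that vanishes at $t=0$. As $t\to0^+$, we get real circuits of size $s$ whose outputs converge to $f$. ∎

## B Dense Systems with Bounded Condition Number

*Proof of Theorem 1.4.* We first multiply matrices quickly. Let $X,Y$ be $n\times n$ integer matrices with entries of absolute value at most $2^\beta$. Let $R$ be the least power of two with $R\ge4n2^{2\beta}$. Compute $y_j=\sum_{k=1}^nY_{jk}R^{-k}$ for each $j$. Then
$$\sum_jX_{ij}\,y_j+\sum_{k=1}^n\frac R2\,R^{-k}$$
lies in $[0,1)$, and its $k$-th digit in base $R$ is $(XY)_{ik}+R/2$.

Each binary digit can be read by doubling, comparing with $1$ and subtracting. So $XY$ is found in $O(n^2(\beta+\log n))$ steps. The same digit extraction rounds bounded real numbers. Hence two real matrices of spectral norm at most $2$ can be multiplied with spectral error at most $\eta$ in $O(n^2\log(n/\eta))$ steps.

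Now divide $A$ and $b$ by $n\max_{ij}|A_{ij}|$. All singular values of $A$ then lie in $[1/(nK),1]$. Put $M=I-A^\top A$. Choose $J=O(\log(nK/\epsilon))$ with $2^J\ge(nK)^2\ln(2/\epsilon)$, and put $\eta=9^{-J}\epsilon/2$.

Compute $M_0$ within $\eta$ of $M$, and $M_{j+1}$ within $\eta$ of $M_j^2$ for $j<J-1$. The errors $\delta_j=\|M_j-M^{2^j}\|_2$ satisfy $\delta_{j+1}\le3\delta_j+\eta$ as long as $\delta_j\le1$. So $\delta_j\le3^{j+1}\eta/2\le1$ for all $j<J$. Using $J$ matrix-vector products, output
$$z=(I+M_{J-1})\cdots(I+M_0)\,A^\top b.$$

With exact powers of $M$, the output would be $z^*=(I-M^{2^J})A^{-1}b$. This vector satisfies
$$\|Az^*-b\|_2=\|(I-AA^\top)^{2^J}b\|_2\le\frac\epsilon2\|b\|_2 .$$
Each factor $I+M_j$ or $I+M^{2^j}$ has norm at most $3$. Therefore
$$\|z-z^*\|_2\le3^{J-1}\sum_{j<J}\delta_j\,\|b\|_2\le9^J\eta\,\|b\|_2=\frac\epsilon2\|b\|_2 .$$
Since $\|A\|_2\le1$, we conclude that $\|Az-b\|_2\le\epsilon\|b\|_2$. The total time is $O(Jn^2\log(n/\eta))=O(n^2\log^2(nK/\epsilon))$. ∎
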